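# Graham's Bound for Fully-Static Loop Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A loop schedule is *fully-static* if it repeats after every iteration and executes all iterations of a node on the same resource. Teich and Thiele gave an example in which this requirement raises the optimal iteration interval from 3 to 4. We determine its worst-case cost. In our model every operation uses one resource, start times are real, and no latency bound is imposed. There are $K$ resource types with at most $m$ instances each.

(1) For prescribed types, we show that the list-scheduling bound of acyclic graphs carries over to fully-static loop schedules, with a cycle ratio in place of the longest path. Without pipelined resources, this gives a polynomial-time $(K+1-1/m)$-approximation of the iteration interval. On identical processors the factor is $2-1/m$, whereas the guarantee of decomposed software pipelining can approach $3-2/m$. (2) The factor remains below $K+1$ with pipelined resources, and is $(1+\sqrt K)^2$ with module selection. (3) Every cyclo-static schedule whose interval is at least the longest occupation time can be made fully-static at a loss of at most $2m/(m+1)$. This factor is attained for every allocation.

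# Chapter 1. Introduction

When a loop is mapped onto hardware, one usually wants a single pattern that is repeated for every iteration, with each node tied to one functional unit. The flow model of Teich and Thiele [TT96] is designed to describe such fully-static schedules. Time-indexed models such as ALPS [HLH91] only count the busy resources. They therefore also admit *cyclo-static* schedules, in which a node moves between resources from one iteration to the next.

Example 4.6 of [TT96] separates the two classes on two processors, with optimal intervals 4 and 3. This suggests a question. How expensive can a fixed binding be, and does an algorithm have to pay this price on top of the loss that it already incurs on acyclic graphs?

## 1.1 Guarantees for resource-constrained scheduling

Graham [Gra66] showed that an acyclic graph with total work $W$ and longest path $L$ can be scheduled on $m$ identical processors within time

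$$W/m+(1-1/m)L. \tag{1.1}$$

This gives the factor $2-1/m$. Jaffe [Jaf80] obtained $K+1-1/m$ for $K$ types. Han et al. [HGS19] refined the typed bound by discounting each node according to the allocation of its own type. We use the same discount.

For loops, the closest work is *decomposed software pipelining*. Gasperoni and Schwiegelshohn [GS94] compute a periodic schedule without resource constraints, cut it into acyclic pieces, and list-schedule one piece. For integral execution times of at most $d_{\max}$, they prove

$$P\le(2-1/m)P_{\rm opt}+(1-1/m)(d_{\max}-1). \tag{1.2}$$

Calland, Darte and Robert [CDR98] choose the cut by retiming. This improves the last term on many instances, but its worst case is unchanged. Benabid and Hanen [BH11] treat several types and precedence delays, again with an additive term. Their model also lets an operation use several types at once, which we do not consider.

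The additive term is harmless for short operations. At the task level, for which the flow model is intended, $d_{\max}$ may be comparable to $P_{\rm opt}$. The factor given by (1.2) then approaches $3-2/m$. We know of no better worst-case factor for schedules that repeat after every iteration.

Chrétienne [Chr99, Chr00] proved the factor $2-1/m$, and refinements of it, for the average cycle time of list schedules of strongly connected graphs. Those schedules need not repeat after every iteration or keep a fixed binding.

## 1.2 Overview

We show 1) that the binding causes no additional loss in the list-scheduling guarantee. For identical processors without pipelining, our bound is

$$P\le W/m+(1-1/m)\max\{\lambda,d_{\max}\}, \tag{1.3}$$

where $\lambda$ is the maximum cycle ratio. We 2) show in which sense the resulting factors are best possible and extend the method to module selection. Finally, we 3) determine the worst ratio between fully-static and cyclo-static schedules. The example of [TT96] turns out to be extremal for two processors.

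Chapter 2 fixes the notation and explains the idea. Chapter 3 contains the construction, Chapter 4 its consequences, and Chapter 5 the comparison of the two kinds of binding.

# Chapter 2. Fully-Static Scheduling

## 2.1 Notation and problem formulation

**Definition 2.1 (Specification)** An *iterative problem graph* $G(V,E,s)$ is a directed graph with a displacement $s_{i,j}\in\mathbf Z_{\ge0}$ on each edge $(v_i,v_j)$. Every directed cycle $C$ has a positive displacement sum $s(C)$.

There are $m_k\ge1$ resources of type $k$, for $k=1,\dots,K$, and $m=\max_k m_k$. Node $v_i$ has a type $k(i)$, an *execution time* $d_i$, and an *occupation time* $u_i$ with $0<u_i\le d_i$. All times in the input are rational.

The occupation time is the data introduction interval of [TT96]. *Without pipelining* means that $u_i=d_i$ for all $i$. Types are prescribed except in Section 4.2.

An *operation* is a pair $x=(i,n)$ with $n\in\mathbf Z$. It inherits the parameters of $v_i$. We write $x\to y$ if $x=(i,n)$ and $y=(j,n+s_{i,j})$ for an edge $(v_i,v_j)$. This relation is acyclic.

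**Definition 2.2 (Schedules)** A *periodic schedule* with iteration interval $P>0$ starts $x=(i,n)$ at the real time $t_x=t_i+nP$, such that

$$t_y\ge t_x+d_x\qquad\text{whenever }x\to y. \tag{2.1}$$

Operation $x$ occupies a resource during $[t_x,f_x)$, where $f_x=t_x+u_x$. The schedule is

- *cyclo-static* if, for each $k$, no time lies in more than $m_k$ occupation intervals of type $k$;
- *fully-static* if every node is bound to one resource of its type, and the occupation intervals on each resource are disjoint.

The infima of the corresponding intervals are denoted by $P_{\rm cs}$ and $P_{\rm fs}$.

Let $W_k=\sum_{k(i)=k}u_i$ and $u_{\max}=\max_i u_i$. Define

$$\lambda=\max_C\frac{\sum_{v_i\in C}d_i}{s(C)},\qquad B=\max\Big\{\lambda,\ u_{\max},\ \max_k\frac{W_k}{m_k}\Big\}.$$

A maximum over an empty set is zero throughout.

The standard lower bound $B\le P_{\rm fs}$ follows from three observations. Summing (2.1) around a cycle gives $P\ge\lambda$. Counting the work per interval gives $m_kP\ge W_k$. Successive operations of a node share a resource, so $P\ge u_{\max}$.

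**Definition 2.3 (Shares)** The *share* of $v_i$ is $c_i=u_i/m_{k(i)}$. The *resource term* and the *discounted cycle ratio* are

$$R=\sum_i c_i=\sum_k\frac{W_k}{m_k},\qquad T^*=\max\Big\{\max_i(u_i-c_i),\ \max_C\frac{\sum_{v_i\in C}(d_i-c_i)}{s(C)}\Big\}.$$

Both $\lambda$ and $T^*$ can be computed in polynomial time, for instance by linear programming. For one type without pipelining, $R+T^*$ is the right side of (1.3).

## 2.2 Idea of the construction

We want to reach the interval $R+T^*$. Repeating an acyclic schedule without overlap cannot achieve this, however well that schedule is chosen.

**Example 2.1** Take a cycle of $N+1$ nodes with $u_i=d_i=N$ and displacement sum $N$, on $N(N+1)$ identical processors. Then $R+T^*\le N+2$.

Suppose that every operation lies within one window $[nP,(n+1)P)$. Each edge of the cycle advances the window index by a nonnegative integer, and these $N+1$ integers sum to $N$. Hence two dependent operations lie in one window, and $P\ge2N$.

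Some operations must therefore extend across the boundary of the pattern. As in [GS94], we begin with a schedule that ignores the resources and cut it periodically. We then treat the operations that are hit by the cut separately.

These operations are packed around a new piece of time, the *seam*. On each resource they may protrude into the time before and after it. The remaining operations are list-scheduled in the *body* between two seams.

Near the end of the body, a resource may have to stay idle because the next seam has already claimed it. The main point of the analysis is that the resulting loss is at most the length of the protruding part. That part is itself useful work, so the two amounts cancel.

# Chapter 3. Construction and Analysis

**Theorem 3.1 (Graham's bound for loops)** *Given a specification with prescribed types and a rational $T>0$ with $T\ge T^*$, a fully-static schedule with iteration interval*

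$$P=R+T$$

*can be computed in polynomial time.*

The proof occupies this chapter.

## 3.1 The reference schedule

Since $T\ge T^*$, the edge weights $d_i-c_i-s_{i,j}T$ produce no positive cycle. A longest-path computation gives numbers $\sigma_i$ with

$$\sigma_j-\sigma_i\ge d_i-c_i-s_{i,j}T\qquad\forall(v_i,v_j)\in E.$$

Assign to $x=(i,n)$ the *reference interval* $[\sigma_x,e_x]$, where

$$\sigma_x=\sigma_i+nT,\qquad e_x=\sigma_x+u_x-c_x.$$

Its length lies in $[0,T]$, and

$$\sigma_y-e_x\ge d_x-u_x\ge0\qquad\text{whenever }x\to y. \tag{3.1}$$

For an actual schedule, define the *start delay* and the *end delay* by

$$\delta^-(x)=t_x-\sigma_x,\qquad \delta^+(x)=f_x-e_x=\delta^-(x)+c_x.$$

By (3.1), the dependencies (2.1) hold as soon as

$$\delta^-(y)\ge\delta^+(x)\qquad\text{whenever }x\to y. \tag{3.2}$$

Shift all $\sigma_i$ by a common amount so that no endpoint of a reference interval is a multiple of $T$. Every node is then of one of two kinds:

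- An *inner* node has exactly one operation whose reference interval lies in $(0,T)$.
- A *crossing* node has exactly one operation $x$ with $\sigma_x<0<e_x$.

In Sections 3.2 and 3.3, each node is represented by this operation.

A crossing operation of type $k$ has a reference interval of positive length, so $m_k\ge2$. For such an operation put

$$p_x=\frac{-\sigma_x}{1-1/m_k},\qquad q_x=\frac{e_x}{1-1/m_k}. \tag{3.3}$$

Then $p_x,q_x>0$ and $p_x+q_x=u_x$. We call the instant $p_x$ time units after the start of $x$ its *pivot*.

## 3.2 Scheduling the seam

**Lemma 3.1 (Seam)** *For each type $k$, one can compute in polynomial time a number $h_k\ge0$, numbers $a_r,b_r\ge0$ for its resources $r$, and a schedule of its crossing operations such that:*

1. *Every pivot lies in $[0,h_k]$.*
2. *The operations on $r$ fill the interval $[-b_r,h_k+a_r)$ without overlap.*
3. *$(1-1/m_k)(a_r+b_r)\le T$.*

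**Proof:** Take the operations in nonincreasing order of occupation time, and assign each to a currently least loaded resource. Let $L_r$ be the final loads and put $h_k=\min_rL_r$. If $r$ receives no operation, then $h_k=0$, and we set $a_r=b_r=0$.

Otherwise, let $z$ be the operation assigned to $r$ last. It is a shortest operation on $r$. Since $r$ was least loaded when it received $z$,

$$0\le L_r-h_k\le u_z.$$

We can order the operations on $r$ so that $p_{\rm first}+q_{\rm last}\ge u_z$. This is clear if $z$ is alone. If $x$ is another operation on $r$, then

$$(p_x+q_z)+(p_z+q_x)=u_x+u_z\ge2u_z,$$

so one of the two ways of putting $x$ and $z$ at the ends works.

We can therefore write $L_r-h_k=b_r+a_r$ with $0\le b_r\le p_{\rm first}$ and $0\le a_r\le q_{\rm last}$. Execute the operations consecutively from time $-b_r$. The first pivot is $p_{\rm first}-b_r\ge0$, and the last is $h_k+a_r-q_{\rm last}\le h_k$. This proves 1 and 2. Finally,

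$$(1-1/m_k)(a_r+b_r)\le u_z-c_z\le T.\qquad\square$$

By property 1, only the first operation on $r$ can start before $0$, and in that case $b_r\le p_{\rm first}$. Likewise, only the last can end after $h_k$, and in that case $a_r\le q_{\rm last}$.

Put

$$H=\sum_kh_k,\qquad S=R-H,\qquad Q=T+S.$$

The seam will have length $H$ and the body length $Q$. Thus $P=Q+H$.

## 3.3 Scheduling the body

The *jobs* of the body are the inner operations and the following placeholders for each resource $r$, of type $k$ say:

- a *head* of length $a_r$, fixed on $r$ during $[0,a_r)$, with reference interval $[0,(1-1/m_k)a_r]$;
- a *tail* of length $b_r$, fixed on $r$ during $[Q-b_r,Q)$, with reference interval $[T-(1-1/m_k)b_r,T]$.

Placeholders of length zero are omitted. Those that remain have reference intervals of positive length contained in $[0,T]$.

For every job $x$ of type $k$, we write $u_x$ for its length and $c_x=u_x/m_k$ for its share. Then $e_x-\sigma_x=u_x-c_x$, and delays are defined as before. By Lemma 3.1, the jobs of type $k$ have total length $W_k-m_kh_k$. Hence

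$$\sum_{\text{jobs }x}c_x=S. \tag{3.4}$$

The head and the tail of a resource do not overlap, because

$$a_r+b_r=(1-1/m_k)(a_r+b_r)+(a_r+b_r)/m_k\le T+S.$$

For jobs $x$ and $y$, write $x\prec y$ if

$$e_x\le\sigma_y\quad\text{and}\quad(\sigma_x<e_y\ \text{ or }\ x\to y).$$

The second condition only resolves ties between reference intervals of length zero. Along a cycle of $\prec$, all reference intervals would be the same point, so it would be a cycle of $\to$. Thus $\prec$ is acyclic. Heads have no predecessors, and tails have no successors.

**Lemma 3.2 (Body)** *The inner jobs can be scheduled in polynomial time, without overlap and within $[a_r,Q-b_r)$ on each resource $r$, such that*

1. *$0\le\delta^-(x)\le\delta^+(x)\le S$ for every job $x$;*
2. *$\delta^-(y)\ge\delta^+(x)$ whenever $x\prec y$.*

**Proof:** 1) *The algorithm.* Once all predecessors of a job $y$ have been started, define its *ready time*

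$$\tau_y=\sigma_y+\max_{x\prec y}\delta^+(x).$$

Note that $\tau_y\ge f_x$ for each $x\prec y$. Heads are ready and start at time $0$.

Proceed forward in time. At time $t$, start a ready, unstarted inner job $y$ on a resource $r$ of its type if $r$ is executing neither a head nor an inner job, and

$$t+u_y\le Q-b_r. \tag{3.5}$$

Repeat until no such pair remains. Condition (3.5) only becomes harder to meet as $t$ grows. It therefore suffices to inspect ready times and finishing times, and the algorithm is polynomial.

Put $\theta_y=\sigma_y+S-c_y$. For a tail, this is its prescribed start time. Call an inner job *bad* if it is not started at or before $\theta_y$. Call a tail *bad* if its ready time is undefined or exceeds $\theta_y$.

Heads have $\delta^-=0$ and tails have $\delta^+=S$, so they satisfy assertion 1 by (3.4). If no job is bad, both assertions follow. Suppose therefore that $y$ is a bad job with no bad predecessor. Then $\tau_y$ is defined.

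2) *A chain that waits too long.* Starting from $y$, repeatedly pass to a predecessor that determines the ready time. This gives a chain

$$x_1\prec\dots\prec x_l=y$$

in which $x_1$ has no predecessor. For $j<l$, the *waiting interval* of $x_j$ is $[\tau_{x_j},t_{x_j})$. The waiting interval of $y$ is $[\tau_y,t')$, where

- $t'=\tau_y$ if $y$ is a tail;
- $t'=t_y$ if $y$ is an inner job that is started;
- $t'$ is any time greater than $\max\{\tau_y,\theta_y\}$ if $y$ is an inner job that is never started.

In each case $t'>\theta_y$. The waiting intervals are disjoint, and no head or inner job of the chain is executed during any of them.

Let $w_1,\dots,w_l$ be their lengths. By induction along the chain,

$$\tau_{x_j}=\sigma_{x_j}+\sum_{i<j}(w_i+c_{x_i}). \tag{3.6}$$

Put

$$\Omega=\sum_jw_j,\qquad U=\sum_jc_{x_j},\qquad Z=S-U.$$

By (3.4), $Z$ is the total share of the jobs outside the chain. By (3.6), $t'=\sigma_y+\Omega+U-c_y$. Hence $t'>\theta_y$ means that

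$$\Omega>Z\ge0. \tag{3.7}$$

3) *When a waiting job fits.* Concatenate the waiting intervals to form $[0,\Omega)$. A point $z$ of this interval corresponds to a real time $t(z)$ at which some $x_j$ is waiting. From (3.6),

$$t(z)+u_{x_j}=e_{x_j}+z+\sum_{i\le j}c_{x_i}\le T+z+U=Q-(Z-z). \tag{3.8}$$

Suppose that $y$ is the tail of a resource $r^*$. Then $j<l$, so

$$e_{x_j}\le\sigma_y=T-b_{r^*}+c_y,\qquad \sum_{i\le j}c_{x_i}\le U-c_y.$$

In this case the bound (3.8) improves by $b_{r^*}$.

Define $b'_r=0$ if $y$ is the tail of $r$, and $b'_r=b_r$ otherwise. We have shown that the job waiting at $z$ satisfies (3.5) for $r$ whenever

$$z\le Z-b'_r. \tag{3.9}$$

Also, $b'_r$ is exactly the amount of tail work on $r$ that lies outside the chain.

4) *Counting the work.* Let $A_k\subseteq[0,\Omega)$ consist of the points at which the waiting job has type $k$. For a resource $r$ of that type, let $F_r\subseteq A_k$ consist of the points $z$ such that $r$ executes neither a head nor an inner job at time $t(z)$.

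By the scheduling rule and (3.9), every point of $F_r$ exceeds $Z-b'_r$. The set $F_r$ is a finite union of intervals closed on the left, so it is empty or has a minimum. Using (3.7), we can choose $Z'$ with $Z<Z'\le\Omega$ such that, for every $r$, no point of $F_r$ is smaller than $Z'-b'_r$.

Let $\Omega_k$ be the measure of $A_k\cap[0,Z')$. During the corresponding real times, each resource $r$ of type $k$ executes heads and inner jobs for at least $\Omega_k-b'_r$ time units. These jobs are outside the chain. The tail of $r$ contributes another $b'_r$ units outside the chain.

Thus the jobs of type $k$ outside the chain have total length at least $m_k\Omega_k$. Dividing by $m_k$ and summing over $k$ gives

$$Z\ge\sum_k\Omega_k=Z',$$

a contradiction. $\square$

## 3.4 Assembling the schedule

**Proof of Theorem 3.1:** Place copy $n$ of the body at $[nP,nP+Q)$. It executes the inner operations whose reference intervals lie in $(nT,(n+1)T)$. The reference intervals of its placeholders are also shifted by $nT$.

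Execute the crossing operations whose reference intervals contain $nT$ according to Lemma 3.1, with the time origin at $nP-H$ for every type. The start times are then periodic with interval $P$, and every node always uses the same resource.

1) *Resources.* On resource $r$, these crossing operations lie within

$$[(n-1)P+Q-b_r,\ nP+a_r).$$

The inner operations of body $n$ lie within $[nP+a_r,\ nP+Q-b_r)$. Hence no operations overlap on $r$.

2) *End delays.* Since $P-T=R$, Lemma 3.2 shows that all delays of jobs in body $n$ lie in $[nR,nR+S]$. We claim that every operation $x$ with $nT<e_x<(n+1)T$ satisfies one of the following:

- (E1) $\delta^+(x)\le nR$.
- (E2) Body $n$ has a job $x'$, either $x$ itself or a head, with $e_{x'}\le e_x$ and $\delta^+(x)\le\delta^+(x')$.

An inner operation satisfies (E2). Let $x$ be crossing, on a resource $r$ of type $k$. If $f_x\le nP-H+h_k$, then $f_x\le nP$, which gives (E1).

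Otherwise $f_x=nP-H+h_k+a_r$ and $0<a_r\le q_x$. The head $x'$ of $r$ in body $n$ has $f_{x'}\ge f_x$, and $e_{x'}\le e_x$ by (3.3). This gives (E2).

3) *Start delays.* Similarly, every operation $y$ with $n'T<\sigma_y<(n'+1)T$ satisfies one of the following:

- (S1) $\delta^-(y)\ge n'R+S$.
- (S2) Body $n'$ has a job $y'$, either $y$ itself or a tail, with $\sigma_{y'}\ge\sigma_y$ and $\delta^-(y)\ge\delta^-(y')$.

An inner operation satisfies (S2). A crossing operation with $t_y\ge n'P+Q$ satisfies (S1).

Otherwise $t_y=n'P+Q-b_r$ on its resource $r$, with $0<b_r\le p_y$. The tail $y'$ of $r$ starts at the same time, and $\sigma_{y'}\ge\sigma_y$ by (3.3). This gives (S2).

4) *Dependencies.* Let $x\to y$, with $n$ and $n'$ as above. By (3.1), $n\le n'$. In all cases,

$$\delta^+(x)\le nR+S,\qquad \delta^-(y)\ge n'R.$$

Since $S\le R$, condition (3.2) follows if $n<n'$. It also follows if $n=n'$ and (E1) or (S1) holds.

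In the remaining case, $x'$ and $y'$ belong to the same body and $e_{x'}\le e_x\le\sigma_y\le\sigma_{y'}$. Either $x'=x\to y=y'$, or one of the two is a placeholder, whose reference interval has positive length. In both cases $x'\prec y'$, and Lemma 3.2 gives

$$\delta^+(x)\le\delta^+(x')\le\delta^-(y')\le\delta^-(y).$$

This proves (3.2). All steps of the construction take polynomial time. $\square$

**Example 3.1** Consider a path $v_1,v_2,v_3$ with zero displacements and $u_i=d_i=2$ on two processors. Here $R=3$ and $T=T^*=1$. For $(\sigma_1,\sigma_2,\sigma_3)=(-\frac12,\frac12,\frac32)$, all nodes are crossing, with $p=q=1$.

The seam schedule starts $v_1$ and $v_3$ at times $-1$ and $1$ on the first processor, and $v_2$ at time $0$ on the second. Thus $H=2$. The body has length $2$ and contains only one head and one tail. We obtain $P=4$, which is optimal because two nodes must share a processor.

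**Remark (integral start times).** Suppose that all $u_i$ and $d_i$ are integers. Once the binding and the order on each resource are fixed, every constraint bounds a difference $t_y-t_x$ from below by a positive integer. Multiplying all start times by $\lceil P\rceil/P$ and rounding down preserves these constraints. Any fully-static schedule with interval $P$ therefore yields an integral one with interval $\lceil P\rceil$.

# Chapter 4. Approximation Guarantees

## 4.1 Prescribed types

**Theorem 4.1 (Approximation factor)** *Let the types be prescribed, and let $\eta=\min_i u_i/(m_{k(i)}d_i)>0$. A fully-static schedule with*

$$P\le(K+1-\eta)B\le(K+1-\eta)P_{\rm fs}$$

*can be computed in polynomial time. Without pipelining, the factor is at most $K+1-1/m$.*

**Proof:** We have $c_i\ge\eta d_i\ge\eta u_i$, so $T^*\le(1-\eta)B$. Also $R\le KB$. If $\eta<1$, apply Theorem 3.1 with $T=(1-\eta)B$.

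If $\eta=1$, then $c_i=u_i=d_i$ for all $i$. Execute the nodes one after another, in a topological order of the edges with displacement zero. This gives $P=R$.

Without pipelining, $\eta\ge1/m$. $\square$

For one type without pipelining, (1.3) also gives a comparison with cyclo-static schedules. Since $P_{\rm cs}\ge\max\{\lambda,W/m\}$, we obtain

$$P\le(2-1/m)P_{\rm cs}+(1-1/m)\max\{0,d_{\max}-P_{\rm cs}\}.$$

An additive term remains only when $P_{\rm cs}<d_{\max}$, that is, when the competing schedule overlaps a node with its own next iteration.

The known limits for acyclic graphs carry over. Part 1 of the next theorem uses the standard layered construction. Part 2 uses the following theorem of Svensson [Sve11]: assuming the Bansal–Khot variant of the Unique Games Conjecture, it is NP-hard to approximate the makespan of precedence-constrained unit jobs on identical processors within $2-\varepsilon$, for any fixed $\varepsilon>0$.

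**Theorem 4.2 (Limits)** *Consider specifications without pipelining.*

1. *For every allocation $m_1,\dots,m_K$, the supremum of $P_{\rm fs}/B$ is exactly $K+1-1/m$.*
2. *Under the conjecture just named, it is NP-hard to approximate $P_{\rm fs}$ within $2-\varepsilon$ for $K=1$, when $m$ is part of the input.*

**Proof:** 1) The upper bound is Theorem 4.1. For the lower bound, let $m_1=m$ and form layers $0,\dots,K$ as follows:

- Layer $0$ is one node of type $1$ with time $N$.
- Layer $1$ has $(m-1)N$ unit nodes of type $1$.
- Layer $k\ge2$ has $m_kN$ unit nodes of type $k$.

Join every node to all nodes of later layers with displacement $0$, and to the node of layer $0$ with displacement $1$. Then $B\le N+K$. The layers must be executed one after another within each interval, so

$$P_{\rm fs}\ge N+(m-1)N/m+(K-1)N.$$

Now let $N\to\infty$.

2) Given an acyclic instance, give its edges displacement $0$. Add an edge with displacement $1$ for every other ordered pair of nodes, including self-loops. Every iteration must now fit into time $P$. Conversely, every schedule of the acyclic instance can be repeated as a fully-static schedule. Thus $P_{\rm fs}$ equals the optimal makespan. $\square$

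## 4.2 Module selection

The resource graph of [TT96] may offer several types $k$ for a node $v_i$, with times $0<u_{i,k}\le d_{i,k}$. A fully-static schedule then includes a choice of types, and $P_{\rm fs}$ refers to the best choice.

Theorem 3.1 lets us apply the filtering argument that Chudak and Shmoys [CS99] used for acyclic graphs. See [Het26] for recent refinements in the acyclic setting.

**Theorem 4.3 (Module selection)** *With module selection, a fully-static schedule with $P\le(1+\sqrt K)^2P_{\rm fs}$ can be computed in polynomial time.*

**Proof:** For each value $\mu$ among the $u_{i,k}$, introduce variables $\xi_{i,k}\ge0$ for the admissible pairs with $u_{i,k}\le\mu$. Minimize $\Lambda\ge\mu$ subject to

$$\sum_k\xi_{i,k}=1,\qquad \sum_iu_{i,k}\xi_{i,k}\le m_k\Lambda,\qquad t_j-t_i\ge\sum_kd_{i,k}\xi_{i,k}-s_{i,j}\Lambda,$$

for all nodes, types and edges, respectively. Keep the best solution over all $\mu$. Every fully-static schedule gives a feasible solution for some $\mu$, so $\Lambda\le P_{\rm fs}$.

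Put $\bar d_i=\sum_kd_{i,k}\xi_{i,k}$ and $\bar c_i=\sum_k(u_{i,k}/m_k)\xi_{i,k}$. Let $\varphi=1+\sqrt K$ and $\psi=1+1/\sqrt K$. For fixed $i$, the expression

$$\frac{d_{i,k}}{\varphi\bar d_i}+\frac{u_{i,k}/m_k}{\psi\bar c_i}$$

has $\xi$-weighted average $1/\varphi+1/\psi=1$. Choose a type $k(i)$ with $\xi_{i,k(i)}>0$ for which it is at most $1$.

Then $d_i\le\varphi\bar d_i$, $c_i\le\psi\bar c_i$ and $u_i\le\Lambda$. Summing the edge constraints around cycles gives $T^*\le\varphi\Lambda$, and summing the load constraints gives $R\le\psi K\Lambda$. Theorem 3.1 with $T=\max\{T^*,\Lambda\}$ yields

$$P\le(\varphi+\psi K)\Lambda=(1+\sqrt K)^2\Lambda.\qquad\square$$

# Chapter 5. Cyclo-Static and Fully-Static Bindings

The factor in Theorem 4.1 includes the loss caused by the resource constraints themselves. We now isolate the loss caused by the binding. It does not depend on the number of types. Cutting a circle to reduce a binding problem to interval colouring is a classical device [Tuc75]. Here we keep the number of resources fixed and stretch time instead.

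**Theorem 5.1 (Cost of a fixed binding)** *For every specification, with or without pipelining,*

$$P_{\rm fs}\le\frac{2m}{m+1}\max\{P_{\rm cs},u_{\max}\}.$$

*For every allocation, equality holds for some specification without pipelining in which $P_{\rm cs}\ge u_{\max}$.*

**Proof:** 1) Take a cyclo-static schedule with interval $P$. Multiplying all start times by a factor greater than one preserves feasibility, so we may assume $P\ge u_{\max}$. Put $\kappa=2m/(m+1)$.

Fix a type $k$. Call the open middle part of length $u_x/m$ of an occupation interval its *core*. Modulo $P$, the cores of type $k$ form finitely many open arcs of total length $W_k/m\le P$. Such arcs cannot cover a circle of length $P$. Hence there is a time $\zeta_k$ such that no core of type $k$ meets $\zeta_k+P\mathbf Z$.

Since $u_x\le P$, at most one of these points lies in the interior of the occupation interval of $x$. If one does, it leaves the core on one side, and that side has length at least

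$$\frac{u_x}{2}+\frac{u_x}{2m}=\frac{u_x}{\kappa}.$$

We can therefore choose half-open subintervals $J_x\subseteq[t_x,f_x)$ of length $u_x/\kappa$, repeating with period $P$, such that each lies in one window $[\zeta_k+nP,\zeta_k+(n+1)P)$.

A window contains exactly one such interval for each node of type $k$, and at most $m_k$ of them meet at any time. Colour them with $m_k$ colours in the order of their left endpoints. Use this binding in every window, and do the same for every type.

Now let $x$ occupy $\kappa J_x=[t'_x,f'_x)$. This interval has length $u_x$, and no resource conflict arises. If $x\to y$, then

$$t'_y-f'_x\ge\kappa(t_y-f_x)\ge\kappa(d_x-u_x)\ge d_x-u_x.$$

We have obtained a fully-static schedule with interval $\kappa P$.

2) Take a path $v_0,\dots,v_m$ with zero displacements and $u_i=d_i=m$, on a type with $m$ resources. With $t_i=im$ and $P=m+1$, exactly one operation starts at each integer time. Thus exactly $m$ operations are in progress at all times, and $P_{\rm cs}=m+1$.

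Under a fixed binding, two nodes share a resource. Hence $P_{\rm fs}\ge2m$. $\square$

For $m=2$, part 2 gives the values 3 and 4 of Example 4.6 in [TT96]. The constant $2m/(m+1)$ also occurs as the worst ratio between non-preemptive and preemptive makespans of independent jobs [BS03]. Theorem 5.1 allows arbitrary dependencies.

# Chapter 6. Summary and Conclusions

For operations that use one resource each, a fixed binding can be obtained within the list-scheduling guarantee known for acyclic graphs. On identical processors without pipelining, this lowers the worst-case guarantee for the iteration interval from $3-2/m$ to $2-1/m$. Compared with a cyclo-static schedule whose interval is at least $u_{\max}$, the binding costs exactly $2m/(m+1)$ in the worst case.

The construction uses only longest paths and two greedy procedures. Like the flow model, it never enumerates time steps, so it remains polynomial for large execution times. It also confines the search for an optimal interval with prescribed types to the range $[B,R+T^*]$.

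We have not treated latency bounds, or operations that hold several resources simultaneously. For the latter, the main obstacle is Lemma 3.1, whose proof positions the operations of each resource independently.
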